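# Closed-Form Identified Sets for First-Price Auctions with Weak Assumptions on Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syrgkanis, Tamer and Ziani showed that a value distribution is consistent with auction data under some information structure exactly when a linear program indexed by bid profiles is feasible. We solve this feasibility problem for first-price auctions with continuous bids. A common value $v$ is consistent with the data if and only if $E(v-t)_+\ge E(L-t)_+$ and $E(t-v)_+\ge E(t-U)_+$ for all $t$, where $L$ and $U$ are explicit functions of the bids. Under the usual monotonicity condition, this holds for two affiliated bids, for any number of i.i.d. bids, and for any number $n$ of bidders when only the winning bid is observed. For an arbitrary winning-bid distribution and bounded values, the inequalities are sharp up to $O(\log n/n)$. We extend the characterization to all symmetric joint distributions of values and give formulas for the sharp bounds on every moment. We also construct a finite-sample confidence region for the whole identified set that converges at the optimal rate.

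## 1 Introduction

What bids reveal about values depends on what the bidders knew, and the analyst seldom observes this. The literature on robust predictions therefore considers all information structures at once. The outcomes that arise in equilibrium under some information structure are the Bayes-correlated equilibria (BCE) of Bergemann and Morris (2016).

Syrgkanis, Tamer and Ziani (2017), henceforth STZ, turned this into an identification theorem. With finite sets $V$ of values and $B$ of bids, a prior is consistent with the data exactly when a linear program is feasible (their Result 3 and Theorem 6). For a common value auction with $n$ bidders, the program has up to $|V||B|^n$ variables. It describes the identified set only implicitly, and the accompanying finite-sample confidence regions have a guarantee of coverage but none of size.

In this paper we determine the identified set for first-price auctions with continuous bids. It consists of the distributions of $v$ such that
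$$E(v-t)_+\ge E(L-t)_+\quad\text{and}\quad E(t-v)_+\ge E(t-U)_+\qquad\text{for all }t\ge0. \tag{1}$$
To describe $L$ and $U$, let $W$ be the winning bid, with CDF $H$ and density $h$, and put $\xi(x)=x+\frac{n}{n-1}\frac{H(x)}{h(x)}$.

| Data | $L$ | $U$ |
|---|---|---|
| Winning bid, any $n$ | $W$ | $\xi(W)$ |
| All bids, i.i.d., any $n$ | $\xi(\text{second-highest bid})$ | $\xi(W)$ |
| Two symmetric affiliated bids | winner's ironed marginal cost | loser's ironed marginal cost |

Each row assumes the standard monotonicity condition of Guerre, Perrigne and Vuong (2000) or Li, Perrigne and Vuong (2002). This is a condition on observables, and information remains unrestricted. Key to our approach is that every solution of (1) is a mean-preserving spread of a constant clipped to $[L,U]$. It is therefore enough to construct a one-parameter family of equilibria.

The characterization gives a formula for the sharp bounds on any moment, and it extends to arbitrary symmetric joint distributions of values. It also shows that $N$ winning bids determine the whole identified set at the optimal rate $N^{-1/2}$, even though $\xi$ involves a density.

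We do not obtain an exact closed form for every data distribution. With three or more affiliated bids, we give inner and outer sets of the form (1) and the exact bounds on the mean. For a winning-bid distribution that violates monotonicity, we give an outer set whose error is $O(\log n/n)$. In the finite model of STZ, we reduce the winning-bid program to $n|V||B|^3$ variables with no assumptions.

Apart from STZ, the closest work is Bergemann, Brooks and Morris (2017), henceforth BBM. They find the lowest winning-bid distribution for a given prior and note that it partially identifies the prior. We take three ideas from them: uniform upward deviations, the role of the average losing value, and the equilibrium in which the highest of several independent signals determines the value. In particular, the necessity of our second inequality for winning bids rewrites their incentive constraint, and the extreme case $v=\xi(W)$ is their equilibrium. What we add is the sufficiency of (1) for the entire set, the treatment of losing bids, and the inference results.

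Magnolfi and Roncoroni (2023) and Bergemann, Brooks and Morris (2022) develop the programming approach for entry games and for counterfactuals. Doval, Eilat, Liu and Zhou (2024) describe the consistent priors by inequalities in single-agent problems and some simple games. Zhang (2026) computes the minimum revenue of the first-price auction under coarse equilibria. Among our tools, clipping a constant to a random interval appears in Stoye's (2010) bounds on spread parameters, and ironing goes back to Myerson (1981). Luo and Wan (2018) use integrated quantiles and convex minorants to avoid density estimation under independent private values.

Section 2 sets up the model and studies the inequalities (1). Section 3 treats common values, and Section 4 treats general symmetric values. Section 5 covers inference, and Section 6 concludes. The Appendix deals with irregular winning-bid distributions.

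## 2 Bayes-Correlated Equilibria and Identified Sets

There are $n\ge2$ risk-neutral bidders with integrable values $\mathbf v\in\mathbb R^n_+$ and bids $\mathbf b\in\mathbb R_+^n$. Observed bids are bounded. The highest bidder $i^*$ wins and pays $W=\max_i b_i$. We write $R=EW$ and $M_i=\max_{j\ne i}b_j$, and we let $J$ be a uniformly random loser.

As in the common value model of STZ, bidders have no minimal signal. Outside Section 4, all $v_i$ equal a common value $v$ and ties are broken uniformly. Lemmas 3 and 6 are stated for general $\mathbf v$ so that Section 4 can use them.

**Definition 1 (Bayes-correlated equilibrium).** A joint distribution of $(\mathbf v,\mathbf b)$ is a BCE if no bidder $i$ raises his expected payoff by replacing $b_i$ with a bounded measurable function of $b_i$.

Every equilibrium outcome under any information structure is a BCE. Conversely, a BCE is an equilibrium outcome when each bidder's signal is his bid. Mixtures of BCE are BCE.

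For a distribution $\phi$ of bid profiles, $\Pi_I(\phi)$ is the set of value distributions of the BCE whose bid distribution is $\phi$. For a winning-bid CDF $H$, the set $\Pi_I(H)$ is defined in the same way. These are the sharp identified sets.

### 2.1 Two Families of Inequalities

For nonnegative integrable random variables $L$ and $U$, let $\mathcal S(L,U)$ be the set of distributions on $\mathbb R_+$ with finite mean that satisfy (1). When $L\le U$, put
$$w_c=\min\{U,\max\{L,c\}\},\qquad c\in[0,\infty].$$
Then
$$(w_c-t)_+=(L-t)_+\ \text{ for } t\ge c,\qquad (t-w_c)_+=(t-U)_+\ \text{ for }t\le c. \tag{2}$$

We use Strassen's (1965) theorem: if integrable $X$ and $Y$ have equal means and $E(X-t)_+\le E(Y-t)_+$ for all $t$, they can be coupled so that $E[Y\mid X]=X$.

**Lemma 1.** *Let $L\le U$. The following are equivalent.*

*(a) $\pi\in\mathcal S(L,U)$.*

*(b) For some $c$, one can couple $v\sim\pi$ with $(L,U)$ so that $E[v\mid L,U]=w_c$.*

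*(c) One can couple $v\sim\pi$ with $(L,U)$ so that $E[v\mid L,U]\in[L,U]$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Jensen's inequality. Assume (a). Taking $t=0$ and $t\to\infty$ in (1) gives $EL\le Ev\le EU$, so $Ew_c=Ev$ for some $c$. By (1), (2) and the equality of means, $E(w_c-t)_+\le E(v-t)_+$ for all $t$. Apply Strassen's theorem, and draw $v$ independently of $(L,U)$ given $w_c$. ∎

### 2.2 Identified Sets of Moments

STZ bound each moment by two linear programs. When the identified set has the form (1), their values are explicit. Write $\operatorname{vex}f$ and $\operatorname{cav}f$ for the convex and concave envelopes of $f$ on $[0,\bar v]$.

**Corollary 2.** *Let $U'=\min\{U,\bar v\}$, suppose $L\le U'$, and let $f$ be continuous on $[0,\bar v]$. As $\pi$ ranges over the members of $\mathcal S(L,U)$ supported on $[0,\bar v]$, the moment $E_\pi f(v)$ ranges over the interval*
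$$\Big[\,E\min_{y\in[L,U']}\operatorname{vex}f(y),\ \ E\max_{y\in[L,U']}\operatorname{cav}f(y)\,\Big].$$

*Proof.* In the coupling of Lemma 1, $E[v\mid L,U]\in[L,U']$. Jensen's inequality for $\operatorname{vex}f$ gives the lower bound.

To attain it, let $c$ minimize $\operatorname{vex}f$. Then $w_c$ minimizes $\operatorname{vex}f$ on $[L,U']$. Given $w_c$, draw $v$ from a lottery on at most two points with mean $w_c$ and with expected $f$-value $\operatorname{vex}f(w_c)$. Its distribution lies in $\mathcal S(L,U)$ by Lemma 1.

The upper bound follows by replacing $f$ with $-f$. Intermediate values are attained because the set is convex. ∎

## 3 Common Value Auctions

**Definition 2 (Regularity).** A winning-bid CDF $H$ is *regular* if it has support $[\underline b,\bar b]$ and a density $h>0$ on $(\underline b,\bar b)$ such that
$$\xi(x)=x+\frac n{n-1}\frac{H(x)}{h(x)}$$
is nondecreasing.

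This is the monotonicity condition of Guerre, Perrigne and Vuong (2000), applied to the bid distribution $H^{1/n}$. It holds for every $n$ when $H$ is atomless and log-concave.

### 3.1 Observing All Bids

Let $\phi$ be a distribution on $(\underline b,\bar b)^n$ with a positive density. Let $G_i(\cdot\mid x)$ and $g_i(\cdot\mid x)$ be the CDF and density of $M_i$ given $b_i=x$. Define
$$\xi_i(m\mid x)=m+\frac{G_i(m\mid x)}{g_i(m\mid x)},\qquad\text{so that}\qquad \int_{\underline b}^z\xi_i(m\mid x)\,dG_i(m\mid x)=z\,G_i(z\mid x). \tag{3}$$
Thus $\xi_i$ is the marginal cost of a higher probability of winning.

We iron $\xi_i(\cdot\mid x)$ separately on $(\underline b,x)$ and on $(x,\bar b)$. That is, on each interval we plot the running integral of $\xi_i\,dG_i$ against $G_i$, and we let $\bar\xi_i(\cdot\mid x)$ be the slope of the greatest convex minorant. On each interval, ironing has three standard properties.

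- **(I1)** $\bar\xi_i$ is nondecreasing. The integral of $(\xi_i-\bar\xi_i)\,dG_i$ is nonnegative over every initial segment and zero over the whole interval.
- **(I2)** That integral is zero over $\{\bar\xi_i>t\}$ and over $\{\bar\xi_i<t\}$, because the minorant touches the curve at the ends of these sets.
- **(I3)** Ironing fixes nondecreasing functions and preserves pointwise order, because the slope of the minorant is a sup-inf of interval averages.

Without arguments, $\xi_i$ and $\bar\xi_i$ denote the values at $(M_i\mid b_i)$. Put
$$L=\bar\xi_{i^*},\qquad U=\bar\xi_J,\qquad U^-=\min_{j\ne i^*}\bar\xi_j .$$

**Lemma 3.** *Let $\mathbf b\sim\phi$.*

*(a) In every BCE and for every real $t$,*
$$E[(v_{i^*}-L)\mathbf 1\{L>t\}]\ge0,\qquad E[(v_J-U)\mathbf 1\{U<t\}]\le0. \tag{4}$$

*(b) If $E[v_i\mid\mathbf b]\ge\bar\xi_i$ when $i$ wins and $E[v_i\mid\mathbf b]\le\bar\xi_i$ when $i$ loses, then $(\mathbf v,\mathbf b)$ is a BCE.*

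*Proof.* Ties have probability zero, and a bid outside $[\underline b,\bar b]$ does no better than an endpoint. By (3), the gain from bidding $z$ instead of $x$ is
$$E\big[(v_i-\xi_i)\big(\mathbf 1\{M_i<z\}-\mathbf 1\{M_i<x\}\big)\,\big|\,b_i=x\big]. \tag{5}$$
This is continuous in $z$. So we have a BCE exactly when, for each $i$ and almost every $x$, it is nonpositive for all $z$.

(a) Given $b_i=x$, the event $\{i\text{ wins},\ \bar\xi_i>t\}$ has the form $\{z<M_i<x\}$, up to a null set. By (5), $v_i-\xi_i$ has a nonnegative integral over it. By (I2), so does $v_i-\bar\xi_i$. Integrating over $x$ and summing over $i$ gives the first inequality.

Likewise, $\{i\text{ loses},\ \bar\xi_i<t\}$ has the form $\{x<M_i<z\}$, and $v_i-\bar\xi_i$ has a nonpositive integral over it. Sum over $i$ and divide by $n-1$.

(b) For $z>x$, the gain is at most $\int_x^z(\bar\xi_i-\xi_i)\,dG_i$. For $z<x$, it is at most $\int_z^x(\xi_i-\bar\xi_i)\,dG_i$. Both are nonpositive by (I1). ∎

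Call $\phi$ *monotone affiliated* if it is symmetric and affiliated and $\zeta(x)=\xi_i(x\mid x)$ is nondecreasing. These are the conditions of Li, Perrigne and Vuong (2002), and the bids in the symmetric equilibrium of Milgrom and Weber (1982) satisfy them. We state our first main result next.

**Theorem 4.** *Let $\phi$ have a positive density on $(\underline b,\bar b)^n$. Then $\Pi_I(\phi)\subseteq\mathcal S(L,U)$. If $L\le U^-$, which holds whenever $\phi$ is monotone affiliated, then also $\mathcal S(L,U^-)\subseteq\Pi_I(\phi)$. In particular,*
$$\Pi_I(\phi)=\mathcal S(L,U)$$
*in each of the following cases.*

*(i) There are two bidders and $L\le U$.*

*(ii) Bids are i.i.d. and $H$ is regular. Here $L=\xi(M_{i^*})$ and $U=\xi(W)$.*

*Proof.* By (4),
$$E(v-t)_+\ge E[(v-t)\mathbf 1\{L>t\}]\ge E(L-t)_+ .$$
The second inequality in (1) follows in the same way.

Conversely, let $L\le U^-$ and $\pi\in\mathcal S(L,U^-)$. Draw $\mathbf b\sim\phi$, and then draw $v$ given $(L,U^-)$ as in Lemma 1. Then $v\sim\pi$ and $L\le E[v\mid\mathbf b]\le U^-$, so Lemma 3(b) applies.

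Under affiliation, $G_i(m\mid x)/g_i(m\mid x)$ is nonincreasing in $x$ (Milgrom and Weber 1982, Lemma 1). Hence $\xi_i(m\mid x)\le\zeta(m)$ for $m<x$, and $\xi_i(m\mid x)\ge\zeta(m)$ for $m>x$. If $\zeta$ is nondecreasing, (I3) gives the same inequalities for $\bar\xi_i$. Therefore $L\le\zeta(M_{i^*})\le\zeta(W)\le U^-$.

In case (i) there is one loser, so $U^-=U$. In case (ii), $G_i(m\mid x)=H(m)^{(n-1)/n}$. Thus $\bar\xi_i(m\mid x)=\xi(m)$ and $L\le U^-=U$. ∎

The bounds on the mean can be found even when the inner and outer sets differ.

**Corollary 5.** *For any $n$, if $L\le U^-$, the identified set for $Ev$ is an interval with endpoints $R$ and $(n\bar b-R)/(n-1)$.*

*Proof.* By (3) and (I1), $EL=R$ and $E\bar\xi_i=\bar b$. Hence $EU=(n\bar b-R)/(n-1)$. By Theorem 4, the mean lies in $[EL,EU]$, and $v=L$ is a BCE. Since $\Pi_I(\phi)$ is convex, it remains to approach $EU$.

For $z_0$ close to $\bar b$, define nonnegative measures on $(\underline b,z_0)$ by
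$$\sigma_j(A)=E\big[(\bar\xi_j-L)\mathbf 1\{b_j\in A,\ b_j<M_j<z_0\}\big].$$
As $z_0\uparrow\bar b$, each total mass tends to $E[\bar\xi_j-L]=\bar b-R$. Let $\sigma_*$ be the smallest total mass, and let $\hat\sigma_j$ be $\sigma_j$ normalized to a probability measure.

Let $\nu_i$ be the product measure under which $b_i$ is uniform on $(z_0,\bar b)$ and $b_j\sim\hat\sigma_j$ for $j\neq i$. The measure $\frac{\sigma_*}{n-1}\sum_i\nu_i$ has a density $\Delta\ge0$ with respect to $\phi$. We claim that $v=L+\Delta$ is a BCE.

Adding $\Delta$ makes downward deviations no more attractive. It affects an upward deviation only if that deviation goes from below $z_0$ to above $z_0$. Suppose bidder $j$ makes such deviations from the bids in a set $A$. Under $v=L$ he loses at least $\sigma_j(A)$, by (5) and (I1). The term $\Delta$ adds at most $\sigma_*\hat\sigma_j(A)\le\sigma_j(A)$. This proves the claim.

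Finally, $Ev=R+\frac n{n-1}\sigma_*$, which tends to $EU$. ∎

**Remark 1 (First-order bounds).** Appendix A.2 of STZ derives an upper bound on the mean that equals $E\zeta(W)$ for symmetric bids. It agrees with ours under independence. If $G_i/g_i$ is strictly decreasing in $x$, however, then $EU=E\xi_J>E\zeta(W)$, so their bound does not follow from equilibrium alone. Its derivation equates the expected value at a tie with the expected value given a win.

### 3.2 Observing the Winning Bid

For an arbitrary winning-bid CDF $H$, put
$$I(z)=\int_0^zH(x)\,dx,\qquad \Psi(z)=zH(z)+\frac{I(z)}{n-1},$$
$$C_H(t)=\int_t^\infty(1-H(x))\,dx,\qquad D_H(t)=\sup_{0\le z\le t}\{tH(z)-\Psi(z)\}.$$
Allowing $z>t$ does not change the supremum. Let $\Pi^*(H)$ be the set of distributions on $\mathbb R_+$ with finite mean such that
$$E(v-t)_+\ge C_H(t)\quad\text{and}\quad E(t-v)_+\ge D_H(t)\qquad\text{for all }t\ge0 .$$
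If $H$ is regular, then $\Psi'=\xi h$. In that case $D_H(t)=E(t-\xi(W))_+$, and so $\Pi^*(H)=\mathcal S(W,\xi(W))$.

The second inequality in the next lemma is the uniform upward constraint of BBM.

**Lemma 6.** *In every BCE with winning-bid CDF $H$, for all real $t$ and all $z\ge0$,*
$$E[(v_{i^*}-W)\mathbf 1\{W>t\}]\ge0,\qquad E[v_J\mathbf 1\{W\le z\}]\le\Psi(z).$$

*Proof.* A bid of zero never makes a loss. Let each bidder replace his bids above $t$ by zero, and sum the resulting constraints. This gives the first inequality.

Now suppose $z$ is not an atom of $H$. The deviation $b_i\mapsto\max\{b_i,z\}$ wins at price $z$ when $W<z$, and it changes nothing when $W>z$. The sum of the gains over all bidders is
$$E\Big[\Big(\sum_iv_i-nz-v_{i^*}+W\Big)\mathbf 1\{W\le z\}\Big]=(n-1)\big(E[v_J\mathbf 1\{W\le z\}]-\Psi(z)\big),$$
which must be nonpositive. Right-continuity extends the inequality to atoms. ∎

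For sufficiency, we must supply losing bids that support the value $w_c$ without changing $H$. We do this by publicly announcing a random truncation point for the bids.

**Lemma 7.** *Let $H$ be regular, let $c\in[0,\infty]$, and put $w(x)=\min\{\xi(x),\max\{x,c\}\}$. There are a public signal and a bid profile with winning-bid CDF $H$ such that, given the signal, one of the following holds.*

*(T) All bids equal a known number $x$ with $w(x)=x$.*

*(C) Bids are i.i.d. with a positive density on some interval $(\underline b,\tau)$, and their marginal cost function is $\xi_i(m\mid x)=w(m)$.*

*Proof.* If $c\le\underline b$, announce $x\sim H$ and use (T). So let $c>\underline b$.

Put $P=H^{(n-1)/n}$ and $\Gamma(t)=\max_{z\in[\underline b,\bar b]}(t-z)P(z)$. Since $P'(x)=P(x)/(\xi(x)-x)$,
$$\frac{d}{dz}\big[(t-z)P(z)\big]=(t-\xi(z))P'(z). \tag{6}$$
By regularity, $\Gamma(\xi(x))=(\xi(x)-x)P(x)$.

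Let $a$ maximize $f(z)=(c-z)P(z)$, taking $a=\bar b$ if $c=\infty$, and let $e=\min\{c,\bar b\}$. The maximum is positive, so $\underline b<a<c$. By (6), $\xi\le c$ below $a$ and $\xi\ge c$ above $a$. Thus $w=\xi$ on $(\underline b,a)$, $w=c$ on $(a,e)$, and $w(x)=x$ on $(e,\bar b)$.

Define
$$Q(x)=P(x)\ \text{ on }[\underline b,a],\qquad Q(x)=\frac{\Gamma(c)}{c-x}\ \text{ on }(a,e],\qquad K=Q^{n/(n-1)},$$
where $Q(e)=\infty$ if $e=c$. The function $Q$ is continuous at $a$, and $Q'(x)=Q(x)/(w(x)-x)$ almost everywhere. Therefore
$$\rho(x):=\frac{h(x)}{K'(x)}=\Big(\frac{P(x)}{Q(x)}\Big)^{\frac n{n-1}}\frac{w(x)-x}{\xi(x)-x}.$$
This equals $1$ on $(\underline b,a)$. On $(a,e)$ it equals
$$\Big(\frac{f(x)}{\Gamma(c)}\Big)^{\frac n{n-1}}\frac{f(x)}{\Gamma(\xi(x))}.$$
On that interval $f$ is nonincreasing, $\Gamma(\xi(x))$ is nondecreasing, and $f(x)\le\Gamma(c)\le\Gamma(\xi(x))$. So $\rho$ is nonincreasing on all of $(\underline b,e)$.

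Hence there is a measure $\nu$ on $[a,e]$ with $\rho(x)=\nu([x,e])$ almost everywhere. If $e=c$, then $\rho(e-)=0$, so $\nu$ has no atom at $e$. The measure $K(\tau)\,\nu(d\tau)$ has total mass $\int\rho\,dK=H(e)$.

Announce $\tau$ according to this measure, and draw the bids i.i.d. from the CDF $(K(x)/K(\tau))^{1/n}$ on $[\underline b,\tau]$. The highest rival bid has CDF $Q/Q(\tau)$, so the marginal cost is $m+Q(m)/Q'(m)=w(m)$. This is (C). The resulting density of the winning bid at $x<e$ is
$$\int_{[x,e]}\frac{K'(x)}{K(\tau)}\,K(\tau)\,\nu(d\tau)=K'(x)\rho(x)=h(x).$$
With the remaining probability $1-H(e)$, announce $x$ drawn from $H$ conditioned on $(e,\bar b]$, and use (T). ∎

Our second main result follows. The Wasserstein distance between two distributions is the least value of $E|v-v'|$ over all their couplings.

**Theorem 8.** *For every $n\ge2$ and every $H$, we have $\Pi_I(H)\subseteq\Pi^*(H)$. Moreover:*

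*(a) If $H$ is regular, then $\Pi_I(H)=\Pi^*(H)=\mathcal S(W,\xi(W))$.*

*(b) For every $H$, each member of $\Pi^*(H)$ supported on $[0,\bar v]$ is within Wasserstein distance $\bar v\,(1+2\log n)/(n-1)$ of a member of $\Pi_I(H)$ supported on $[0,\bar v]$.*

*(c) If $n=2$ and $H$ is atomless, then $\Pi_I(H)=\Pi^*(H)$ only if $H$ is regular.*

*Proof.* By Lemma 6, $E(v-t)_+\ge E[(v-t)\mathbf 1\{W>t\}]\ge C_H(t)$, and
$$E(t-v)_+\ \ge\ E[(t-v)\mathbf 1\{W\le z\}]\ \ge\ tH(z)-\Psi(z). \tag{7}$$
This proves the inclusion.

For (a), let $\pi\in\mathcal S(W,\xi(W))$. Lemma 1 gives a constant $c$ and a coupling with $E[v\mid W]=w(W)$. Draw the signal and the bids as in Lemma 7. Then draw $v$ given $W$ from this coupling, independently of everything else.

In case (T), the expected value equals the common bid, so no deviation gains. In case (C), $w$ is nondecreasing, so $\bar\xi_i=w(M_i)$. This is at most $w(W)$ for the winner and equal to $w(W)$ for each loser, so Lemma 3(b) applies. The mixture over the signal is a BCE with marginals $\pi$ and $H$.

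Parts (b) and (c) are proved in the Appendix. ∎

**Example.** Let $n=2$, let values lie in $[0,1]$, and let $H(x)=4x^2$ on $[0,\frac12]$. Then $\xi(x)=2x$, and the identified set for the mean is $[\frac13,\frac23]$.

The BBM bound, as stated in Appendix A of STZ, requires the value quantile function $F^{-1}$ to satisfy
$$\frac1{\sqrt q}\int_0^q\frac{F^{-1}(y)}{2\sqrt y}\,dy\le\frac{\sqrt q}2\qquad\text{for all }q .$$
The prior with mass $\frac14$ at $0$ and mass $\frac34$ at $1$ passes this test, because $1-\frac1{2\sqrt q}\le\frac{\sqrt q}2$. Its mean is $\frac34$, so Theorem 8 rejects it.

If the two bids are also observed to be i.i.d., Theorem 4 shows that the identified set is given by $E(v-t)_+\ge(1-t)^3/3$ and $E(t-v)_+\ge t^3/3$ for $t\in[0,1]$.

## 4 Auctions with General Symmetric Values

We now let $\pi$ be any exchangeable distribution on $\mathbb R_+^n$ with finite mean. As in the main model of BBM, bidders need not know their own values. Let $\beta$ be the highest value, and let $\alpha$ be the average of the other $n-1$ values.

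Ties are broken uniformly among those highest bidders who have the highest value. Under common values this is uniform tie-breaking. The convention matters only in case (ii) below.

We use the minimax theorem of Kneser (1952). If $X$ is compact and convex, $Y$ is convex, and $F$ is affine in each argument and continuous on $X$, then $\max_X\inf_YF=\inf_Y\max_XF$.

**Theorem 9.** *Suppose the data are either*

*(i) a symmetric $\phi$ in case (i) or (ii) of Theorem 4, with $L$ and $U$ as defined there, or*

*(ii) a regular $H$, with $(L,U)=(W,\xi(W))$.*

*Then an exchangeable $\pi$ belongs to the identified set if and only if, for every convex Lipschitz $k:\mathbb R\to\mathbb R$,*
$$E_\pi\max\{k(\alpha),k(\beta)\}\ \ge\ E\min_{y\in[L,U]}k(y). \tag{8}$$

*Proof.* *Necessity.* In both cases $U$ does not depend on $J$. Also $v_{i^*}\le\beta$, and the average of the losers' values is at least $\alpha$. So Lemma 3 or Lemma 6 gives
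$$E[(\beta-L)\mathbf 1\{L>t\}]\ge0,\qquad E[(U-\alpha)\mathbf 1\{U<t\}]\ge0\qquad\text{for all }t. \tag{9}$$
By taking limits, the same inequalities hold for closed half-lines and for the whole line.

Let $k'$ be the right derivative of $k$, and put $\lambda=(k'(L))_+$ and $\mu=(-k'(U))_+$. At most one of these is positive. We claim that
$$\max\{k(\alpha),k(\beta)\}\ge\min_{[L,U]}k+\lambda(\beta-L)+\mu(U-\alpha).$$
If $\lambda>0$, this follows from the tangent inequality at $L$. If $\mu>0$, it follows from the tangent inequality at $U$. If both vanish, $k$ attains its global minimum on $[L,U]$.

Since $\lambda=\int_0^\infty\mathbf 1\{k'(L)>r\}\,dr$, (9) gives $E[\lambda(\beta-L)]\ge0$. Similarly $E[\mu(U-\alpha)]\ge0$. Taking expectations proves (8).

*Sufficiency.* Let $X$ be the set of pairs of joint distributions of $(\mathbf v,\theta)$ and of $(L,U,\theta')$, where $\theta,\theta'\in[0,1]$ and where $\mathbf v$ and $(L,U)$ have their given distributions. This set is convex and weakly compact. Put
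$$u=\alpha+\theta(\beta-\alpha),\qquad y=L+\theta'(U-L).$$
The function $Ek(u)-Ek(y)$ is linear in $k$ and affine on $X$. It is continuous on $X$ by uniform integrability. By (8), its maximum over $X$ is nonnegative for each $k$.

The minimax theorem therefore gives a single pair with $Ek(u)\ge Ek(y)$ for all $k$. In particular, $u$ satisfies (1). Lemma 1 couples $u$ with $(L,U)$ so that $E[u\mid L,U]=w_c$. Drawing $\mathbf v$ given $u$, we obtain
$$E[\alpha\mid L,U]\le w_c\le E[\beta\mid L,U]. \tag{10}$$

Draw the bids from $\phi$ in case (i) and as in Lemma 7 in case (ii). Draw a value vector given $(L,U)$ from the coupling (10). Give its largest entry to the highest bidder, and give the other entries to the losers in uniformly random order. In case (T), assign all the entries in uniformly random order. The bid distribution is symmetric, so the resulting value vector has distribution $\pi$.

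Outside case (T), the winner's expected value given the bids is at least $w_c$, and each loser's is at most $w_c$. So Lemma 3(b) applies as before.

In case (T), let $x=w_c$ be the common bid, and condition all expectations on it. Obeying yields $\frac1n(E\beta-x)\ge0$, and a lower bid yields zero. A higher bid yields at most
$$\tfrac1n(E\beta-x)+\tfrac{n-1}n(E\alpha-x)\le\tfrac1n(E\beta-x).$$
So no deviation gains. ∎

## 5 Inference on Sharp Sets in Common Value Auctions

Suppose the common value lies in $[0,\bar v]$. In this section, all sets are restricted to distributions on that interval. We observe $N$ i.i.d. winning bids from a CDF $H$ with $\Pi_I(H)\ne\emptyset$, which implies $W\le\bar v$. Let $\mathsf d$ be the Hausdorff distance induced by the Wasserstein distance.

Let $\hat H$ be the empirical CDF, and put $\varepsilon=\sqrt{\log(2/\delta)/(2N)}$. Define $\hat\Pi$ as the set of distributions such that, for all $t\in[0,\bar v]$,
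$$E(v-t)_+\ge C_{\hat H}(t)-\varepsilon(\bar v-t),\qquad E(t-v)_+\ge D_{\hat H}(t)-\varepsilon t .$$
This region needs no grid, bandwidth or parametric family. The next theorem bounds its size as well as its coverage.

**Theorem 10.** *With probability at least $1-\delta$,*
$$\Pi_I(H)\subseteq\hat\Pi\qquad\text{and}\qquad \mathsf d\big(\hat\Pi,\Pi_I(H)\big)\le\bar v\sqrt{\frac{2\log(2/\delta)}N}+r,$$
*where $r=0$ if $H$ is regular and $r=\bar v(1+2\log n)/(n-1)$ otherwise.*

*Conversely, for every set estimator there is a regular $H$ under which its distance from $\Pi_I(H)$ is at least $\bar v/(12\sqrt N)$ with probability at least $1/4$.*

*Proof.* By Massart (1990), $\Pr(\|\hat H-H\|_\infty>\varepsilon)\le2e^{-2N\varepsilon^2}=\delta$. Outside this event,
$$|C_{\hat H}(t)-C_H(t)|\le\varepsilon(\bar v-t),\qquad |D_{\hat H}(t)-D_H(t)|\le\varepsilon\sup_{0\le z\le t}\Big(t-z+\frac z{n-1}\Big)=\varepsilon t .$$
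Hence $\Pi_I(H)\subseteq\Pi^*(H)\subseteq\hat\Pi$. Moreover, each $\pi\in\hat\Pi$ violates the two population inequalities by at most $2\varepsilon(\bar v-t)$ and $2\varepsilon t$, respectively.

By Lemma 11 in the Appendix, there are $L\le U$ with $E(L-t)_+=C_H(t)$ and $E(t-U)_+=D_H(t)$. Kantorovich–Rubinstein duality and the minimax theorem show that the distance from $\pi$ to $\Pi^*(H)$ is
$$\sup_{f\ 1\text{-Lipschitz}}\Big(\min_{\pi'\in\Pi^*(H)}E_{\pi'}f-E_\pi f\Big).$$
Fix $f$, let $k=\operatorname{vex}f$, and let $c$ minimize $k$. By Corollary 2, the expression in parentheses is at most $Ek(w_c)-E_\pi k$.

Since $k$ is convex and $1$-Lipschitz, there are measures $\mu_+$ and $\mu_-$, each of mass at most one, with
$$k(y)=k(c)+\int_{[c,\bar v]}(y-t)_+\,\mu_+(dt)+\int_{[0,c]}(t-y)_+\,\mu_-(dt).$$
By (2),
$$Ek(w_c)-E_\pi k=\int\big(C_H(t)-E_\pi(v-t)_+\big)\,d\mu_++\int\big(D_H(t)-E_\pi(t-v)_+\big)\,d\mu_- .$$
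This is at most $2\varepsilon(\bar v-c)+2\varepsilon c=2\varepsilon\bar v$. Parts (a) and (b) of Theorem 8 complete the upper bound.

For the converse, take the regular CDFs $H_\theta(x)=(x/\bar v)^\theta$ with $\theta\in\{1,1+\eta\}$ and $\eta=N^{-1/2}$. The smallest mean in $\Pi_I(H_\theta)$ is $\bar v\theta/(1+\theta)$. So the two identified sets are at distance at least $\bar v\eta/6$.

The Kullback–Leibler divergence between the two sample distributions is $N(\eta-\log(1+\eta))\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. No estimate is at distance less than $\bar v\eta/12$ from both sets, so the two error probabilities sum to at least $\frac12$. ∎

## 6 Conclusion

Under standard conditions on the bids, all that a first-price auction reveals about a common value is a pair of stochastic order relations. These relations give explicit moment bounds and confidence regions of optimal rate, and they extend to general symmetric values. Exact descriptions remain open for three or more dependent bids, for two bids when $L\le U$ fails, and for irregular winning-bid distributions at a fixed $n$. We have not treated the model in which bidders are required to know their own values.

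## A Irregular Winning-Bid Distributions

We first show that $\Pi^*(H)$ always has the form (1).

**Lemma 11.** *For every $H$ there are integrable $L\le U$ such that $L\sim H$, $E(t-U)_+=D_H(t)$ for all $t\ge0$, and $E[U\mathbf 1\{L\le z\}]\le\Psi(z)$ for all $z\ge0$. In particular, $\Pi^*(H)=\mathcal S(L,U)$.*

*Proof.* Let $H^{-1}(q)=\inf\{z\ge0:H(z)\ge q\}$, and put
$$\psi(q)=qH^{-1}(q)+\frac{I(H^{-1}(q))}{n-1}.$$
This function is nondecreasing and left-continuous, hence lower semicontinuous. Its greatest convex minorant $\bar\psi$ on $[0,1]$ is continuous, with $\bar\psi(0)=0$. For $q$ uniform on $[0,1]$, let $L=H^{-1}(q)$ and let $U$ be the right derivative $\bar\psi'(q)$.

Fix $q_0<1$. The function $\psi(q)-qH^{-1}(q_0)$ is nondecreasing on $[q_0,1]$, so it has a global minimizer in $[0,q_0]$. That point also minimizes its convex minorant. Hence $\bar\psi'(q_0)\ge H^{-1}(q_0)$, which shows that $U\ge L$.

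Since $H^{-1}(H(z))\le z$,
$$E[U\mathbf 1\{L\le z\}]=\bar\psi(H(z))\le\psi(H(z))\le\Psi(z).$$

Finally, $E(t-U)_+=\max_q\{tq-\psi(q)\}$. Taking $q=H(z)$ shows that this is at least $D_H(t)$. Conversely, given $q$, let $z=H^{-1}(q)$. Then $tq-\psi(q)$ is at most $tH(z)-\Psi(z)$ if $z\le t$, and it is at most $0\le D_H(t)$ otherwise. ∎

### A.1 Sharpness with Many Bidders

*Proof of Theorem 8(b).* Normalize $\bar v=1$. By Lemmas 1 and 11, we can couple $v\sim\pi$ with $W$ so that $s(x)=E[v\mid W=x]-x$ is nonnegative and, for $z\in[0,1]$,
$$S(z):=E[s(W)\mathbf 1\{W\le z\}]\le\frac n{n-1}I(z)\le I(z)+\frac1{n-1}.$$

Let $\gamma=\frac{\log n}{n-1}$, which lies in $[\frac1n,1]$, and put $\tilde S=(S-\gamma-\frac1{n-1})_+$. Both $\tilde S$ and $S-\tilde S$ are nondecreasing, so $d\tilde S=\tilde s\,dH$ with $0\le\tilde s\le s$. Also
$$\tilde S(z)\le(I(z)-\gamma)_+\le(z-\gamma)_+. \tag{11}$$

Let $p(x)=\tilde s(x)/(\tilde s(x)+(n-1)x)$, with $p(0)=0$. Integration by parts and (11) give
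$$(n-1)\,Ep(W)\le\int\frac{d\tilde S(x)}x=\tilde S(1)+\int_0^1\frac{\tilde S(x)}{x^2}\,dx\le\log\frac1\gamma\le\log n .$$
Thus $Ep(W)\le\gamma$.

Given $W=x$, construct the bids and a new value $v'\le v$ as follows, using independent randomization.

- With probability $1-p(x)$, two random bidders bid $x$, the others bid $0$, and $v'=v\,\frac{x+\tilde s(x)}{x+s(x)}$. If $x=0$, set $v'=0$.
- With probability $p(x)$, everyone bids $x$ and $v'=0$.

The winning bid has CDF $H$, and
$$E|v-v'|=E[s-\tilde s]+E[p\cdot(W+\tilde s)]\le2\gamma+\frac1{n-1}=\frac{1+2\log n}{n-1}.$$
It remains to check that this is a BCE.

A bidder told to bid $x>0$ knows that the highest rival bid is $x$. We measure his payoffs per unit of $dH(x)$ and use the identity $(1-p)\tilde s=(n-1)px$. Obeying yields
$$\tfrac1n\big((1-p)\tilde s-px\big)=\tfrac{n-2}n\,px\ge0 .$$
A lower bid yields zero. A higher bid yields at most $\frac2n(1-p)\tilde s-px=\frac{n-2}n\,px$.

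A bidder told to bid $0$ earns zero. Bids above $1$ make a loss. A bid $z\in(0,1]$ yields at most
$$\tfrac{n-2}n\,E\big[(1-p)\big(\tilde s-(z-W)\big)\mathbf 1\{W\le z\}\big]\le\tfrac{n-2}n\big(\tilde S(z)-(I(z)-\gamma)_+\big)\le0 .$$
The first expression is an upper bound because a tie at $W=z$ has nonnegative expected surplus, and because it underweights the loss on $\{W=0\}$. The first inequality uses $E(z-W)_+=I(z)$ and $Ep\le\gamma$. The second is (11). ∎

### A.2 Necessity of Regularity with Two Bidders

*Proof of Theorem 8(c).* Let $[\underline b,\bar b]$ be the convex hull of the support of $H$. The distribution of $U$ in Lemma 11 lies in $\Pi^*(H)$. By assumption, there is therefore a BCE with $E(t-v)_+=D_H(t)$ for all $t$. Put
$$\Lambda_t(z)=(t-z)H(z)-I(z),$$
whose maximum over $[\underline b,\bar b]$ is $D_H(t)\ge0$. Any maximizer $z>\underline b$ satisfies $z<t$, because $I(z)>0$.

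We claim that the maximizers form an interval. Let $z_0<z_1$ be maximizers, and write $H_j=H(z_j)$ and $r_j=t-z_j>0$. Both inequalities in (7) are equalities at $z_0$ and at $z_1$. Equality in the first gives $v=t$ on $A=\{z_0<W\le z_1\}$. The bidders' total payoff on $A$ is therefore
$$\Sigma=\int_{z_0}^{z_1}(t-x)\,dH(x)=2(r_1H_1-r_0H_0),$$
where we integrated by parts and used $\Lambda_t(z_0)=\Lambda_t(z_1)$.

Let $p$ be the probability that $A$ occurs and exactly one bid exceeds $z_0$. Equality in the second inequality of (7) says that raising all lower bids to $z_1$ has zero total gain. No part of this deviation has a positive gain, so raising only the bids in $(z_0,z_1]$ also has zero total gain:
$$r_1\big(2(H_1-H_0)-p\big)=\Sigma .$$
Moving those bids to just above $z_0$ is not profitable either, so $r_0p\le\Sigma$. Together these give $2(H_1-H_0)\le\Sigma\,(1/r_0+1/r_1)$, which simplifies to
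$$r_1^2H_1\ge r_0^2H_0 .$$

On the other hand, the function $(t-z)(I(z)+D_H(t))$ equals $r_j^2H_j$ at $z_j$, and its derivative is $\Lambda_t(z)-D_H(t)\le0$. So this derivative vanishes on $[z_0,z_1]$, which proves the claim.

The set of maximizers is upper hemicontinuous in $t$. It contains $\underline b$ at $t=0$ and converges to $\bar b$ as $t\to\infty$. By the claim, every $z\in(\underline b,\bar b)$ is therefore a maximizer for some $t(z)>z$. For $y<z$, optimality gives
$$t(y)\big(H(z)-H(y)\big)\le\Psi(z)-\Psi(y)\le t(z)\big(H(z)-H(y)\big).$$
Since $\Psi$ is strictly increasing, so is $H$, and $t(\cdot)$ is nondecreasing. Since $H$ is continuous, $d\Psi=t\,dH$. Equivalently, $(t(z)-z)\,dH(z)=2H(z)\,dz$. Hence $H$ has a positive density, and $\xi(z)=t(z)$ is nondecreasing. ∎

### A.3 A Program of Polynomial Size on a Finite Grid

For winning-bid data, Remark 1 of STZ gives a program with $|V||B|^n$ variables. The exponential dependence on $n$ can be removed for every $H$.

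**Theorem 12.** *In the common value model with finite sets $V$ and $B$, the set $\Pi_I(H)$ is characterized by a linear program with at most $n|V||B|^3$ variables.*

*Proof.* Take a BCE, and call a bid *low* if it is strictly below the second-highest order statistic. In each profile, choose one low bidder uniformly at random and replace every low bid by his. This preserves $v$ and $W$. For each bidder, it also preserves the highest rival bid and the number of rivals who make it. Finally, it preserves the expected number of low bidders at each bid. So the gain from any deviation map, summed over bidders, is unchanged and remains nonpositive.

Now permute the bidders uniformly at random. Each bidder's gain is $1/n$ of that sum, so we obtain a symmetric BCE with the same $\pi$ and $H$. Up to permutation, its profiles are determined by the two highest bids, the low bid, and the number of low bidders. There are at most $n|B|^3$ such classes. The equilibrium and marginal constraints are linear in the joint probabilities of values and classes. ∎
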